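# Low-Rank Functional Tucker Fields Have Crystalline Allen–Cahn Interfaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Physics-informed functional Tucker models represent a field by a few learned factors per coordinate and penalize its PDE residual. Since the factors are continuous and adaptive, these models appear to be free of grid effects. We show that for the Allen–Cahn equation with interface width $\epsilon$, the rank constraint alone changes the physics. If the rank $r$ grows with $\epsilon r\to0$, the energy Γ-converges to the crystalline $\ell^1$ perimeter instead of the Euclidean one. This holds with arbitrary factors, in every dimension, and also in the tensor-train and CP formats. In the plane, optimal droplets are squares, and no rank $o(1/\epsilon)$ improves on rank two. The threshold is sharp: when $\epsilon r\to\kappa\in(0,\infty)$, the surface tension of a diagonal stripe is too large by $e^{-\Theta(\kappa)}$ for large $\kappa$, and no local surface tension describes the limit. Finally, in two and three dimensions, the rescaled physics loss of a smooth droplet diverges as soon as one Tucker rank is $o(1/\epsilon)$, whereas ranks of order $\epsilon^{-1}\log(1/\epsilon)$ allow it to vanish.

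## 1 Introduction

Low-rank continuous representations are increasingly used to reconstruct and simulate physical fields. A recent example is PhysFTM of Liu et al. [1], which decodes a field as

$$
u(t,x)=\sum_{p_1\le R_1,\dots,p_d\le R_d}G_{p_1\dots p_d}(t)\,\phi_{1,p_1}(x_1)\cdots\phi_{d,p_d}(x_d).
$$

Its factors are fitted to sparse sensors, with a PDE residual as a regularizer. One of its benchmarks is the Allen–Cahn equation, whose solutions develop two phases separated by layers of width $\epsilon$.

The analysis in [1] bounds an $L^2$ reconstruction error. From that viewpoint a growing rank is enough, since every arrangement of phases is an $L^2$ limit of finite-rank fields. However, the Allen–Cahn energy and residual are decided inside the thin layers, which this approximation does not resolve. The regularizer may therefore impose one physical law on unrestricted fields and another on Tucker fields.

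This leads us to ask: **which interface physics does a Tucker decoder of given rank obey?** The factors may be arbitrarily sharp and may be placed wherever the interface lies, so there is no mesh to analyze. We find that the rank creates its own mesh. A mode of rank $r\ll1/\epsilon$ can carry transitions only on a small set of values of its coordinate. Transitions in different directions are thereby pushed into disjoint regions, and their costs add.

We obtain three results. 1) We compute the sharp-interface limit of the energy under rank constraints on any family of unfoldings. 2) We prove that $r\asymp1/\epsilon$ is the exact threshold and determine the order of the error at that threshold. 3) We show that below the threshold a bounded physics loss is incompatible with any oblique interface, even if the factors change in time.

## 2 Related Work

**Low-rank representations of phase fields.** Functional Tucker models are developed in [1, 2]. Separable networks [3], hierarchical Tucker solvers [4] and other tensor decompositions [5] have been applied to Allen–Cahn equations. Oblique structures are known to be expensive in these formats; see [6] on the infinite rank of oblique ridges. That observation concerns a prescribed function. It leaves open what the model can achieve by changing the profile and the fine shape of the interface. To our knowledge, no sharp-interface limit under a rank constraint was known.

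**Sharp-interface limits and mesh dependence.** The unconstrained energy Γ-converges to the Euclidean perimeter [7, 8]. The closest earlier result is that of Braides and Yip [9] on finite differences. They find the Euclidean perimeter on meshes much finer than $\epsilon$, a lattice spin energy on much coarser meshes, and an intermediate critical regime. Their proofs concern a prescribed lattice. Our lower bounds hold simultaneously over all factor spaces of given dimension, with no limit on their resolution. We replace the lattice by the Christoffel function of the factor space, a tool familiar from weighted least squares [10].

**The Allen–Cahn action.** After rescaling, the squared residual is the action functional of [11, 12]. We use the theorem of Röger and Schätzle [13] on diffuse interfaces with square-integrable curvature, together with a Hamiltonian identity of the kind studied in [14]. The dimension count in Appendix B is in the spirit of Landau [15], and the analyticity argument in Appendix C follows [16].

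## 3 Analysis of Rank-Constrained Allen–Cahn Fields

### 3.1 Problem setup and unfolding ranks

**Energy and phases.** We work on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ with $d\ge2$. Put

$$
W(s)=\tfrac14(1-s^2)^2,\qquad e_\epsilon(u)=\frac\epsilon2|\nabla u|^2+\frac{W(u)}\epsilon,\qquad E_\epsilon(u)=\int_{\mathbb T^d}e_\epsilon(u),
$$

and $\sigma=\int_{-1}^1\sqrt{2W}=2\sqrt2/3$. For a set $F$ of finite perimeter, $\partial^*F$ is its reduced boundary, $\nu$ is its unit normal, and $\chi_F=2\cdot\mathbf 1_F-1$. Every sequence with $\epsilon\to0$ and bounded energy has a subsequence converging in $L^1$ to some such $\chi_F$ [8]. Standard facts about BV functions are taken from [17].

**Ranks and blocks.** For a nonempty proper subset $A\subset\{1,\dots,d\}$, let $\operatorname{rank}_Au$ be the least $r$ for which

$$
u(x)=\sum_{i=1}^rf_i(x_A)\,g_i(x_{A^c}).
$$

Every frame of a Tucker decoder satisfies $\operatorname{rank}_{\{j\}}u\le R_j$. When $d=2$ there is only one rank.

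A family $\mathcal A$ of such subsets defines a partition $\mathcal P$ of the coordinates into *blocks*: two coordinates share a block if no $A\in\mathcal A$ contains exactly one of them. Define

$$
\operatorname{Per}_{\mathcal P}(F)=\int_{\partial^*F}\sum_{P\in\mathcal P}|\nu_P|\,d\mathcal H^{d-1},
$$

where $|\nu_P|$ is the Euclidean length of the components indexed by $P$. A single block gives the usual perimeter $\operatorname{Per}$. Singleton blocks give the $\ell^1$ perimeter $\operatorname{Per}_1$.

### 3.2 Interface energy below and at the rank threshold

**The crystalline limit.** The first result, proved in Appendix A, allows low and high ranks in different modes. All ranks depend on $\epsilon$.

**Theorem 1 (Sharp-interface limit).** *Let $\mathcal M_\epsilon$ consist of the fields $u\in H^1(\mathbb T^d)$ with $\operatorname{rank}_Au\le r_A$ for $A\in\mathcal A$ and $\operatorname{rank}_{\{j\}}u\le R_j$ for $\{j\}\notin\mathcal A$. Assume that, as $\epsilon\to0$, 1) $\epsilon r_A\to0$; 2) $r_A\to\infty$; and 3) $\epsilon R_j\to\infty$. Let $F$ have finite perimeter.*

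*(a) If $u_\epsilon\in\mathcal M_\epsilon$ and $u_\epsilon\to\chi_F$ in $L^1$, then*

$$
\liminf_{\epsilon\to0}E_\epsilon(u_\epsilon)\ge\sigma\operatorname{Per}_{\mathcal P}(F).
$$

*(b) There are $u_\epsilon\in\mathcal M_\epsilon$ with $u_\epsilon\to\chi_F$ in $L^1$ and $E_\epsilon(u_\epsilon)\to\sigma\operatorname{Per}_{\mathcal P}(F)$.*

*Part (a) needs only assumption 1.*

Thus Tucker ranks that are all $\gg1/\epsilon$ give $\sigma\operatorname{Per}$, and growing ranks that are all $\ll1/\epsilon$ give $\sigma\operatorname{Per}_1$. Tensor trains correspond to $\mathcal A=\{\{1,\dots,k\}:k<d\}$ and also give $\sigma\operatorname{Per}_1$. So does the CP format, because the CP rank bounds every unfolding rank and the fields constructed for (b) are short sums of products.

**Corollary 1 (Square droplets).** *Let $d=2$, $0<v<1/4$, $r\ge2$ and $\epsilon r\to0$. The infimum of $E_\epsilon$ over fields of rank at most $r$ and mean $2v-1$ tends to $4\sigma\sqrt v$. Every sequence of such fields attaining this limit has a subsequence converging in $L^1$ to $\chi_F$, where $F$ is an axis-parallel square of area $v$.*

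**The critical regime.** Let $d=2$ and $\epsilon r\to\kappa\in(0,\infty)$. Write $\tau^-(F)$ and $\tau^+(F)$ for the infima of the lower and upper limits of $E_\epsilon(u_\epsilon)/\operatorname{Per}(F)$, taken over fields of rank at most $r$ that converge to $\chi_F$ in $L^1$. Consider the diagonal stripes

$$
F_n=\{x:\sin2\pi n(x_1+x_2)>0\},\qquad n\ge1.
$$

**Theorem 2 (Critical surface tension).** *There are universal constants $c,C>0$ such that, for all $\kappa$ and $n$,*

$$
\tau^-(F_1)\ge\sigma+c\,e^{-C\kappa},\qquad \tau^+(F_n)\le\sigma+C\,e^{-cn\kappa}.
$$

The proof is in Appendix B. All the $F_n$ have the same normals, yet $\tau^+(F_n)<\tau^-(F_1)$ for large $n$. Hence no surface tension depending on the normal describes the critical regime.

**Corollary 2 (Exact threshold).** *Let $d=2$ and $r\to\infty$. The rank-constrained energies Γ-converge to $\sigma\operatorname{Per}$ if and only if $\epsilon r\to\infty$. They Γ-converge to $\sigma\operatorname{Per}_1$ if and only if $\epsilon r\to0$.*

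Sufficiency is Theorem 1. For necessity, pass to a subsequence on which $\epsilon r$ has a limit in $[0,\infty]$. Theorem 1 settles the endpoints. At a finite positive limit, $F_1$ excludes the Euclidean perimeter. The set $F_n$ with $n$ large excludes the $\ell^1$ perimeter, whose tension on diagonals is $\sqrt2\sigma$.

### 3.3 Physics loss on curved interfaces

The residual in [1], without discretization, is $\mathcal R=\partial_su-\epsilon^2\Delta u+W'(u)$. Interfaces move by curvature in the time $t=\epsilon^2s$, and the corresponding loss is

$$
S_\epsilon(u)=\frac1\epsilon\int_0^{T/\epsilon^2}\!\!\int_{\mathbb T^d}\mathcal R^2\,dx\,ds=\int_0^T\!\!\int_{\mathbb T^d}\epsilon\big(\partial_tu-\Delta u+\epsilon^{-2}W'(u)\big)^2dx\,dt.
$$

Boundedness of $S_\epsilon$ is a weak requirement. Without a rank constraint, a smooth interface can move with any smooth velocity, right or wrong, at bounded cost [11, 12].

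**Theorem 3 (Rank required by the physics loss).**

*(a) Let $d\in\{2,3\}$. Suppose that $u_\epsilon\in C^2([0,T]\times\mathbb T^d)$ converge in $L^1$ to $\chi_{F(t)}(x)$, that $E_\epsilon(u_\epsilon(0))$ is bounded, and that for one mode $j$,*

$$
\epsilon\sup_t\operatorname{rank}_{\{j\}}u_\epsilon(t)\to0.
$$

*If $\liminf S_\epsilon(u_\epsilon)<\infty$, then for almost every $t$ we have $\nu_j\in\{-1,0,1\}$ almost everywhere on $\partial^*F(t)$.*

*(b) For every $d$ there is $C_d$ with the following property. Let $\epsilon\le1/2$, and let $u$ solve $\partial_tu=\Delta u-\epsilon^{-2}W'(u)$ on $[-\epsilon^2,T]$ with $|u|\le1$. If $R\ge C_d\,\epsilon^{-1}\log(1/\epsilon)$, there is a Tucker field $\tilde u$ with time-independent factors and ranks at most $R$ such that*

$$
\sup_{0\le t\le T}\|\tilde u(t)-u(t)\|_{C^1(\mathbb T^d)}\le\epsilon^{10},\qquad S_\epsilon(\tilde u)\le T\epsilon^{10}.
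$$

The proof is in Appendix C. The normal of a closed $C^1$ hypersurface in $\mathbb R^d$ takes every direction, so $0<|\nu_j|<1$ on a nonempty open part of it. Under the hypotheses of (a), the loss therefore tends to infinity whenever the limit contains a $C^1$ droplet for a set of times of positive measure.

## 4 Examples

**Limiting energies.** Table 1 evaluates Theorem 1 on three shapes. A mode is called *low* if $1\ll R_j\ll1/\epsilon$; all other modes have $R_j\gg1/\epsilon$. The entries are exact values, and no numerical experiments are involved.

*Table 1: Limiting energy divided by $\sigma$.*

| Shape | No low mode | One low mode | All modes low |
|---|---|---|---|
| Stripe $F_1$, $d=2$ | $2\sqrt2$ | $4$ | $4$ |
| Disc of radius $a$ | $2\pi a$ | $8a$ | $8a$ |
| Ball of radius $a$, $d=3$ | $4\pi a^2$ | $(2\pi+\pi^2)a^2$ | $6\pi a^2$ |

**The bias does not shrink with the rank.** Throughout the low-rank range, the energy of a disc is overestimated by a factor of at least $4/\pi-o(1)$. A square of equal area is cheaper than the disc, which reverses the Euclidean ordering. Meanwhile the disc can be approximated arbitrarily well in $L^2$, so a small reconstruction error does not reveal the bias.

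## 5 Conclusion

Below rank $1/\epsilon$, a functional Tucker field obeys a crystalline surface energy and cannot represent a smooth droplet with bounded physics loss. The lower bounds use only the dimension of the factor spaces, so they apply to kernel and neural factors alike.

Three limitations remain. First, the threshold is exact for the energy, but Theorem 3 leaves a logarithmic gap for the physics loss. Second, we bound the critical energy on stripes without identifying it for general sets. Third, we treat the continuous residual on the time scale of curvature motion. The experiments of [1] use finite differences, a fixed $\epsilon$ and a much shorter horizon, and we make no claim about their reported errors.

## A Theoretical analysis of the crystalline limit

We often omit the subscript $\epsilon$. The Fourier transform is $\hat f(\xi)=\int f(x)e^{-ix\cdot\xi}dx$.

**From rank to localization.** The following lemma is the only place where the lower bound uses the rank.

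**Lemma 1.** *Let $u\in H^1$ satisfy $\operatorname{rank}_Au\le r$, where $r\ge1$, and put $\theta=\epsilon r$. There are sets $B\subset\mathbb T^A$ and $H\subset\mathbb T^{A^c}$ with $|B|\le\theta^{1/4}$ and $|H|\le E_\epsilon(u)\theta^{1/4}$ such that, for all $\eta>0$,*

$$
\int_{\{x_A\notin B,\ x_{A^c}\notin H,\ 1-u^2>\eta\}}\epsilon|\nabla_Au|^2\le8\eta^{-2}\theta^{1/4}.
$$

*Proof.* Write $u=\sum_if_ig_i$ with orthonormal $g_i$, so that $f_i\in H^1(\mathbb T^A)$. Let $(X_k)$ be an $L^2$-orthonormal basis of the span of the vector fields $\nabla f_i$, and put $K=\sum_k|X_k|^2$. Then $\int K\le r$. By Cauchy–Schwarz,

$$
|\nabla_Au(x_A,y)|^2\le K(x_A)\,\|\nabla_Au(\cdot,y)\|_{L^2}^2.
$$

Define

$$
B=\{K>\theta^{3/4}/\epsilon\},\qquad H=\Big\{y:\int e_\epsilon(u)(x_A,y)\,dx_A>\theta^{-1/4}\Big\}.
$$

Markov's inequality gives the bounds on their measures.

Fix $y\notin H$. Then $\epsilon\|\nabla_Au(\cdot,y)\|^2\le2\theta^{-1/4}$, so $\epsilon|\nabla_Au|^2\le2\theta^{1/2}/\epsilon$ outside $B$. Also $W(u)>\eta^2/4$ where $1-u^2>\eta$, so this part of the slice has measure at most $4\epsilon\theta^{-1/4}\eta^{-2}$. Multiply these two bounds and integrate in $y$. ∎

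**Separation of directions.** Suppose $u_\epsilon\to\chi_F$ in $L^1$ with bounded energy and $\operatorname{rank}_Au_\epsilon\le r_A=o(1/\epsilon)$ for all $A\in\mathcal A$. Take $B_A$ and $H_A$ from Lemma 1. Each block $P$ is either contained in $A$ or disjoint from it. Set

$$
U_P=\{x:\ \text{for every }A\in\mathcal A,\ \ x_A\in B_A\iff P\subset A\}.
$$

These regions are pairwise disjoint, because any two blocks are separated by some $A$.

**Lemma 2.** *For every block $P$ and every continuous $\psi\ge0$,*

$$
\liminf_{\epsilon\to0}\int_{U_P}\psi\,e_\epsilon(u_\epsilon)\ge\sigma\int_{\partial^*F}\psi\,|\nu_P|\,d\mathcal H^{d-1}.
$$

*Proof.* Fix $\eta\in(0,1)$ and define

$$
\Phi(s)=\int_0^s\sqrt{2W(a)}\,\mathbf 1_{\{1-a^2>\eta\}}\,da,\qquad \sigma_\eta=2\Phi(1),\qquad v_\epsilon=\Phi(u_\epsilon).
$$

The function $\Phi$ is odd, bounded and Lipschitz. We have $|\nabla v_\epsilon|\le e_\epsilon$ and $v_\epsilon\to\frac12\sigma_\eta\chi_F$ in $L^1$.

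Let $G$ be the set of points satisfying $x_A\notin B_A$ for every $A\in\mathcal A$ disjoint from $P$, and $x_{A^c}\notin H_A$ for every $A\in\mathcal A$ containing $P$. These conditions do not involve $x_P$, and $|G^c|\to0$.

If $x\in G\setminus U_P$, then some $A\supset P$ has both $x_A\notin B_A$ and $x_{A^c}\notin H_A$. Cauchy–Schwarz and Lemma 1 give

$$
\int_{G\setminus U_P}|\nabla_Pv_\epsilon|\le\sum_{A\supset P}\big(2E_\epsilon(u_\epsilon)\big)^{1/2}\big(8\eta^{-2}(\epsilon r_A)^{1/4}\big)^{1/2}\to0.
$$

Since $\mathbf 1_G$ is independent of $x_P$, it follows that

$$
\int_{U_P}\psi\,e_\epsilon\ge\int\psi\,|\nabla_P(\mathbf 1_Gv_\epsilon)|-o(1).
$$

Now $\mathbf 1_Gv_\epsilon\to\frac12\sigma_\eta\chi_F$ in $L^1$. Lower semicontinuity of the weighted variation in the variables $x_P$ proves the claim with $\sigma_\eta$ in place of $\sigma$. Let $\eta\to0$. ∎

To prove Theorem 1(a), we may assume that the energies are bounded. Take $\psi=1$ in Lemma 2 and sum over the disjoint regions.

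**Smoothing without increasing the rank.** Call $F$ *block-polyhedral* if, up to a null set, it is a finite union of products $\prod_PQ_P$ of convex polytopes $Q_P\subset\mathbb T^P$. Then $\chi_F$ is a sum of finitely many, say $N$, products of functions of single blocks. Each face normal of $F$ is supported in one block.

**Lemma 3.** *For such $F$ and every $\Lambda\ge1$, there are fields $u_\epsilon\to\chi_F$ in $L^1$ with these properties:*

1. *$u_\epsilon$ is a sum of $N$ products of functions of single blocks and has the same mean as $\chi_F$.*
2. *Its Fourier support lies in that of $\chi_F$ and in $\{k\in\mathbb Z^d:2\pi\epsilon|k_P|\le\Lambda\text{ for all }P\}$.*
3. *$E_\epsilon(u_\epsilon)\to\sigma_\Lambda\operatorname{Per}(F)$, where $\sigma_\Lambda\le\sigma+Ce^{-c\Lambda}$ with universal constants.*

*Proof.* The optimal profile $q(s)=\tanh(s/\sqrt2)$ has one-dimensional energy $\sigma$, and

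$$
\widehat{q'}(\xi)=\frac{\sqrt2\pi\xi}{\sinh(\pi\xi/\sqrt2)}.
$$

Choose a smooth even cutoff $0\le\beta\le1$, supported in $[-1,1]$ and equal to $1$ on $[-\frac12,\frac12]$. Let $q_\Lambda$ be the odd function with $\widehat{q_\Lambda'}=\widehat{q'}\,\beta(\cdot/\Lambda)$. Plancherel's theorem gives $\|q_\Lambda-q\|_{H^1}\le Ce^{-c\Lambda}$. Therefore

$$
\sigma_\Lambda:=\int_{\mathbb R}\Big(\tfrac12q_\Lambda'^2+W(q_\Lambda)\Big)\le\sigma+Ce^{-c\Lambda}.
$$

Define a Schwartz kernel $\rho$ of integral one by $\hat\rho(\xi)=\prod_P\frac12\widehat{q_\Lambda'}(|\xi_P|)$, and put $u_\epsilon=\epsilon^{-d}\rho(\cdot/\epsilon)*\chi_F$. Convergence and properties 1 and 2 follow directly, since $\rho$ is a product over blocks.

If a unit vector $\nu$ is supported in one block, the marginal of $\rho$ along $\nu$ is $q_\Lambda'/2$. The convolution thus turns $\operatorname{sign}(x\cdot\nu)$ into $q_\Lambda(x\cdot\nu/\epsilon)$. Divide the torus into three parts.

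- At distance more than $\epsilon^{3/4}$ from $\partial F$, rapid decay of $\rho$ gives $u_\epsilon=\pm1+O(\epsilon^{10})$ in $C^1$.
- Within $C\epsilon^{3/4}$ of the $(d-2)$-skeleton of $F$, the volume is $O(\epsilon^{3/2})$ and $e_\epsilon=O(1/\epsilon)$.
- At every remaining point, $F$ agrees with a half-space on the ball of radius $2\epsilon^{3/4}$. There $u_\epsilon$ equals the corresponding profile $q_\Lambda$ up to $O(\epsilon^{10})$ in $C^1$.

The energy of the first two parts tends to zero. That of the third tends to $\sigma_\Lambda\operatorname{Per}(F)$. ∎

**Approximation by staircases.** We use the usual staircase construction, one block at a time.

**Lemma 4.** *Every set $F$ of finite perimeter is an $L^1$ limit of block-polyhedral sets $F^{(i)}$ with $\limsup\operatorname{Per}(F^{(i)})\le\operatorname{Per}_{\mathcal P}(F)$.*

*Proof.* Let $g$ be a mollification of $\mathbf 1_F$. Jensen's inequality gives $\int\sum_P|\nabla_Pg|\le\operatorname{Per}_{\mathcal P}(F)$. Divide the torus into cubes of side $h$. On the cube with center $z$, set

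$$
g_h(x)=g(z)+\sum_Ph^2\Big\lfloor h^{-2}\,\nabla_Pg(z)\cdot(x_P-z_P)\Big\rfloor.
$$

Then $\|g_h-g\|_\infty=O(h^2)$, so the jumps between cubes contribute $O(h)$ to the total variation.

Within a cube, the variation of the $P$-th term is a Riemann sum, with step $h^2$, of areas of parallel sections. These areas are unimodal and $O(h^{d-1})$. The variation is therefore $|\nabla_Pg(z)|h^d+O(h^{d+1})$. Summing over cubes gives

$$
|Dg_h|(\mathbb T^d)\le\operatorname{Per}_{\mathcal P}(F)+O(h).
$$

All superlevel sets of $g_h$ are block-polyhedral. For $a\in(0,\frac12)$, the coarea formula provides a level in $(a,1-a)$ whose superlevel set has perimeter at most $|Dg_h|(\mathbb T^d)/(1-2a)$. This set differs from $F$ in measure by at most $\|g_h-\mathbf 1_F\|_1/a$. Let $h$, then the mollification radius, then $a$ tend to zero. ∎

**Proof of Theorem 1(b).** For fixed $F^{(i)}$ and $\Lambda$, the fields of Lemma 3 satisfy $\operatorname{rank}_Au_\epsilon\le N$ for $A\in\mathcal A$ and $\operatorname{rank}_{\{j\}}u_\epsilon\le1+\Lambda/(\pi\epsilon)$ for every $j$. By assumptions 2 and 3, they belong to $\mathcal M_\epsilon$ for small $\epsilon$. A diagonal choice with $i,\Lambda\to\infty$ gives the upper bound, and part (a) gives equality. ∎

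**Proof of Corollary 1.** For an axis-parallel square, $\chi_F=-1+2\cdot\mathbf 1_I\otimes\mathbf 1_J$. Lemma 3 with $N=2$ and $\Lambda\to\infty$ gives the upper bound $4\sigma\sqrt v$. By compactness and Theorem 1(a), it remains to show that a set with $|F|=v$ and $\operatorname{Per}_1(F)\le4\sqrt v$ is such a square.

Let $X$ and $Y$ index the vertical and horizontal slices of $F$ that are neither null nor full. Each such slice has at least two jumps, so

$$
2|X|+2|Y|\le\operatorname{Per}_1(F)\le4\sqrt v<2.
$$

In particular $|X||Y|\le v$, and both $X^c$ and $Y^c$ have positive measure. The constant vertical and horizontal slices intersect, so they almost all have the same value. Hence $\mathbf 1_F$ is almost everywhere constant outside $X\times Y$.

This constant is zero, since $|X||Y|<1-v$. Thus $v\le|X||Y|$, and all the inequalities are equalities. We obtain $F=X\times Y$ with $|X|=|Y|=\sqrt v$ and two jumps in almost every nontrivial slice. So $X$ and $Y$ are intervals. ∎

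## B Theoretical analysis of the critical regime

**Upper bound.** If $n\kappa\ge1$, apply Lemma 3 to $F_n$ with a single block and $\Lambda=n\kappa$. The remaining frequencies are $\ell n(1,1)$ with $|\ell|\le\kappa/(2\sqrt2\pi\epsilon)$. Each contributes rank one, so the rank is at most $1+\kappa/(\sqrt2\pi\epsilon)\le r$ for small $\epsilon$. This gives $\tau^+(F_n)\le\sigma+Ce^{-cn\kappa}$.

If $n\kappa<1$, Theorem 1 with rank $\lfloor\epsilon^{-1/2}\rfloor$ gives $\tau^+(F_n)\le\sqrt2\sigma$. This suffices after enlarging $C$.

**Dimension needed to approximate translates.** Put $b(s)=\frac12\operatorname{sech}^2(s/2)$.

**Lemma 5.** *Let $Z\subset L^2(\mathbb R)$ be a finite-dimensional subspace and $0<\eta<1$. If $\operatorname{dist}(b(\cdot-a),Z)\le\eta$ for all $a$ in a measurable set $X$, then*

$$
\dim Z\ge|X|\Big(\frac{\log(1/\eta)}{\pi^2}-\frac14\Big).
$$

*Proof.* We have $\hat b(\xi)=2\pi\xi/\sinh(\pi\xi)\ge2e^{-\pi|\xi|}$. Let $\Lambda=\pi^{-1}\log(1/\eta)$, and let $L$ be the Fourier multiplier $\mathbf 1_{[-\Lambda,\Lambda]}/\hat b$. Its norm is at most $1/(2\eta)$.

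The function $k_a=L[b(\cdot-a)]$ is the reproducing kernel at $a$ for functions with spectrum in $[-\Lambda,\Lambda]$, and $\|k_a\|^2=\Lambda/\pi$. For $a\in X$ it lies within $1/2$ of $LZ$. An orthonormal basis $(\zeta_i)$ of $LZ$ therefore satisfies

$$
\sum_i|\zeta_i(a)|^2=\|k_a\|^2-\operatorname{dist}(k_a,LZ)^2\ge\frac\Lambda\pi-\frac14.
$$

Integrate over $X$. ∎

**From energy excess to a first-order equation.** Let $u_\epsilon\to\chi_{F_1}$ have rank at most $r$. Suppose that, along a subsequence,

$$
\lim E_\epsilon(u_\epsilon)<\sigma\operatorname{Per}(F_1)+\delta,\qquad 0<\delta\le\delta_0,
$$

where $\delta_0$ is a small universal constant. It suffices to show that $\kappa\ge c\log(1/\delta)-C$. All constants below are universal, and $\epsilon$ is sufficiently small depending on the sequence and on $\delta$. Each $u=u_\epsilon$ is continuous, being a finite sum of products of one-dimensional $H^1$ functions.

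Put $z_j=\epsilon\partial_ju-\frac12(1-u^2)$ and $\Theta(s)=\frac12(s-s^3/3)$. Completing squares gives

$$
e_\epsilon(u)=\frac{z_1^2+z_2^2}{2\epsilon}+(\partial_1+\partial_2)\Theta(u).
$$

Let $I=[-\frac18,\frac18]$ and $J=[-\frac1{16},\frac1{16}]$. Choose a smooth cutoff $0\le\psi\le1$ that equals $1$ on $I\times J$ and is supported in $(-\frac15,\frac15)^2$. On this support, $\chi_{F_1}=\operatorname{sign}(x_1+x_2)$.

The fields are bounded in $L^4$, so $\Theta(u_\epsilon)\to\Theta(\chi_{F_1})$ in $L^1$. Integration by parts yields

$$
\int\psi\,(\partial_1+\partial_2)\Theta(u_\epsilon)\to\sigma\int_{\partial F_1}\psi\,d\mathcal H^1.
$$

Lemma 2 with $\mathcal A=\emptyset$ bounds $\int(1-\psi)e_\epsilon$ from below by $\sigma\int_{\partial F_1}(1-\psi)\,d\mathcal H^1-o(1)$. Subtracting both contributions from the total energy gives

$$
\int_{I\times J}\frac{z_1^2+z_2^2}\epsilon\le2\delta.\tag{1}
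$$

Call a row $x_2\in J$ *good* if $\int_Iz_1^2/\epsilon\,dx_1\le\sqrt\delta$. The set $J_{\rm bad}$ of other rows has measure at most $2\sqrt\delta$.

**Good rows cross at many positions.** Let $v$ be $u$ truncated to $[-\frac12,\frac12]$. Since $|\{|u|<\frac12\}|\le C\epsilon$, Cauchy–Schwarz and (1) show that

$$
m:=\mathbf 1_{\{|u|<1/2\}}\,\frac{|z_1|+|z_2|}\epsilon\qquad\text{satisfies}\qquad\int_{I\times J}m\le C\sqrt\delta.
$$

We have $\partial_1v\ge-m$ and $|\partial_2v-\partial_1v|\le m$, hence $|\partial_2v|\le\partial_1v+3m$. Also $\int_I\partial_1v\,dx_1\le1$ on every row. Therefore

$$
\int_{I\times J_{\rm bad}}|\partial_2v|\le C\sqrt\delta.\tag{2}
$$

Consider columns $x_1\in I'=[-\frac1{32},\frac1{32}]$. By $L^1$ convergence, outside a set of columns of measure $o(1)$, the function $u(x_1,\cdot)$ takes every value in $(-\frac12,\frac12)$ on $J$. The values taken only on bad rows have measure at most $\int_{J_{\rm bad}}|\partial_2v|\,dx_2$. By (2) and Fubini's theorem, there is a level $\lambda\in(-\frac12,\frac12)$ for which

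$$
X_\lambda=\{x_1\in I':u(x_1,x_2)=\lambda\text{ for some good }x_2\}
$$

has measure at least $\frac1{16}-C\sqrt\delta-o(1)\ge\frac1{32}$.

**Good rows are close to translates of one profile.** Fix $x_1\in X_\lambda$ and a corresponding good row. Put $a=x_1/\epsilon$ and $f(s)=u(\epsilon s,x_2)$ for $s\in I/\epsilon$. Then

$$
f'=\tfrac12(1-f^2)+z,\qquad\|z\|_2\le\delta^{1/4},\qquad f(a)=\lambda.
$$

Let $a'=a-2\operatorname{artanh}\lambda$ and $p(s)=\tanh((s-a')/2)$. The difference $\omega=f-p$ solves

$$
\omega'=-(p+\omega/2)\,\omega+z,\qquad\omega(a)=0.
$$

As long as $|\omega|\le1$, the coefficient $p+\omega/2$ is at least $-1$ on $[a,a+4]$ and at least $1/4$ beyond. Hence, for $s\ge a$,

$$
|\omega(s)|\le C\int_a^se^{-(s-s')/4}|z(s')|\,ds'.
$$

Young's inequality bounds both $\|\omega\|_\infty$ and $\|\omega\|_2$ by $C\delta^{1/4}$. For small $\delta_0$ the condition $|\omega|\le1$ therefore persists to the right endpoint. The symmetry $f(s)\mapsto-f(-s)$ treats $s\le a$. The equation for $\omega$ now gives $\|\omega'\|_2\le C\delta^{1/4}$.

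Since $p'=b(\cdot-a')$ is exponentially small outside $I/\epsilon$, we conclude that

$$
\big\|f'\,\mathbf 1_{I/\epsilon}-b(\cdot-a')\big\|_{L^2(\mathbb R)}\le C\delta^{1/4}.
$$

All the functions $f'\mathbf 1_{I/\epsilon}$ lie in one space of dimension at most $r$. The positions $a'$ fill a set of measure at least $1/(32\epsilon)$. Lemma 5 with $\eta=C\delta^{1/4}$ gives $\epsilon r\ge c\log(1/\delta)-C$. Letting $\epsilon\to0$ proves Theorem 2. ∎

## C Theoretical analysis of the physics loss

For a field $u$, define

$$
w=-\epsilon\Delta u+\frac{W'(u)}\epsilon,\qquad\mathcal W_\epsilon(u)=\int_{\mathbb T^d}\frac{w^2}\epsilon,\qquad\xi_\epsilon=\frac\epsilon2|\nabla u|^2-\frac{W(u)}\epsilon.
$$

Let $\mathbf n_\epsilon=\nabla u/|\nabla u|$, with a fixed unit vector used where $\nabla u=0$.

**The Röger–Schätzle theorem.** We use the following result [13, Theorems 4.1 and 5.1, Proposition 4.9]; see also [12, Sections 5 and 6.1]. It is local, so it applies on the torus through periodic lifts.

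*Let $d\in\{2,3\}$ and $u_\epsilon\in C^2(\mathbb T^d)$, with $E_\epsilon(u_\epsilon)+\mathcal W_\epsilon(u_\epsilon)$ bounded. Then $\int|\xi_\epsilon|\to0$. Along a subsequence, there is a rectifiable measure $\mu=\vartheta\,\mathcal H^{d-1}|_\Sigma$, with approximate unit normal $\mathbf n$, such that*

$$
\int\phi(x,\mathbf n_\epsilon)\,e_\epsilon\,dx\to\int\phi(x,\mathbf n)\,d\mu
$$

*for every continuous $\phi$ that is even in its second argument.*

**Reduction to one frame.** Assume the hypotheses of Theorem 3(a), and pass to a subsequence with bounded loss. Since $\frac d{dt}E_\epsilon=\int w\,\partial_tu$, expanding the square gives, for every $t\le T$,

$$
2E_\epsilon(u_\epsilon(t))+\int_0^t\mathcal W_\epsilon(u_\epsilon(t'))\,dt'\le S_\epsilon(u_\epsilon)+2E_\epsilon(u_\epsilon(0)).
$$

Extract a further subsequence that converges in $L^1(\mathbb T^d)$ for almost every $t$. By Fatou's lemma, almost every $t$ then admits a subsequence on which $E_\epsilon+\mathcal W_\epsilon$ is bounded. Fix such a time and subsequence, write $F=F(t)$, and apply the theorem above.

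**Thin slabs carry no tangential energy.** Let $x'$ and $\nabla'$ refer to the coordinates other than $x_j$. Define

$$
h(x_j)=\int\big(e_\epsilon-\epsilon(\partial_ju)^2\big)\,dx'.
$$

Differentiating and integrating by parts in $x'$ gives $h'=\int w\,\partial_ju\,dx'$. Moreover $\int|h|\le E_\epsilon$ and $\int|h'|\le(2E_\epsilon\mathcal W_\epsilon)^{1/2}$. Hence $h$ is uniformly bounded.

Apply Lemmas 1 and 2 with $\mathcal A=\{\{j\}\}$. The region belonging to the block $\{j\}$ is $U=\{x_j\in B\}$, where $|B|\to0$. Since $\epsilon|\nabla'u|^2=e_\epsilon-\epsilon(\partial_ju)^2+\xi_\epsilon$,

$$
\int_U\epsilon|\nabla'u|^2\le|B|\,\|h\|_\infty+\int|\xi_\epsilon|\to0.
$$

The identity $e_\epsilon=\epsilon|\nabla u|^2-\xi_\epsilon$ then gives

$$
\int_U(1-\mathbf n_{\epsilon,j}^2)\,e_\epsilon\to0.\tag{3}
$$

**Identification of the normal.** For an integer $m\ge1$ and $|s|\le1$, we have $1\le s^{2m}+m(1-s^2)$. Combining this with Lemma 2, (3) and the Röger–Schätzle theorem yields, for continuous $\psi\ge0$,

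$$
\sigma\int_{\partial^*F}\psi|\nu_j|\,d\mathcal H^{d-1}\le\liminf\int_U\psi\,e_\epsilon\le\int\psi\,\mathbf n_j^{2m}\,d\mu.
$$

Letting $m\to\infty$ gives the inequality of measures

$$
\sigma|\nu_j|\,\mathcal H^{d-1}|_{\partial^*F}\le\mathbf 1_{\{|\mathbf n_j|=1\}}\,\mu.
$$

Thus almost every point of $\partial^*F$ with $\nu_j\ne0$ lies in $\Sigma$ and has $|\mathbf n_j|=1$. Two rectifiable sets have the same approximate tangent plane almost everywhere on their intersection. Hence $|\nu_j|=1$ at almost all of these points, which proves Theorem 3(a). ∎

**Vanishing loss at higher rank.** For Theorem 3(b), let $V(s,X)=u(\epsilon^2s,\epsilon X)$. It solves $\partial_sV=\Delta V+V-V^3$ with $|V|\le1$.

Let $\mathcal O_a$ be the space of bounded holomorphic functions on $\{|\operatorname{Im}X|<a\}$, with $\mathcal O_0=L^\infty$. The heat kernel satisfies $|\Gamma_s(X+iY)|=e^{|Y|^2/4s}\Gamma_s(X)$. Therefore $e^{s\Delta}$ maps $\mathcal O_a$ into $\mathcal O_{a+\sqrt s}$ with norm at most $e^{1/4}$.

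Since $\sqrt s\le\sqrt{s'}+\sqrt{s-s'}$, Duhamel's map is a contraction on the ball of radius $2$ in the norm $\sup_{s\le s_0}\|V(s)\|_{\mathcal O_{\sqrt s}}$, for a universal $s_0\in(0,1]$. Start this iteration at time $t-s_0\epsilon^2$ and use uniqueness of bounded solutions. For every $t\in[0,T]$, it follows that $u(t)$ extends holomorphically to $\{|\operatorname{Im}x|<\epsilon\sqrt{s_0}\}$ with modulus at most $2$. The Fourier coefficients of both $u(t)$ and $W'(u(t))$ are consequently bounded by $Ce^{-c\epsilon|k|}$.

Let $\Pi$ retain the frequencies with $\max_j|k_j|\le(R-1)/2$, and put $\tilde u=\Pi u$. This field has fixed trigonometric factors and ranks at most $R$. Summing the Fourier tails gives

$$
\|u-\Pi u\|_{C^1}+\|W'(u)-\Pi W'(u)\|_\infty\le C\epsilon^{-d-1}e^{-c\epsilon R},
$$

with constants depending only on $d$. Because $\Pi$ commutes with derivatives,

$$
\partial_t\tilde u-\Delta\tilde u+\epsilon^{-2}W'(\tilde u)=\epsilon^{-2}\big(W'(\Pi u)-\Pi W'(u)\big).
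$$

Both bounds in Theorem 3(b) follow when $R\ge C_d\,\epsilon^{-1}\log(1/\epsilon)$ and $C_d$ is sufficiently large. ∎
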